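\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\BUC}{\mathrm{BUC}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\hgt}{ht}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Uniform universality of kernels on Riemannian symmetric spaces}
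\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We call a kernel uniformly universal if it approximates each bounded uniformly continuous function on arbitrarily large compact sets, with a bound on the local mass of the coefficients which does not depend on the set. On a symmetric space of non-compact type and of any rank, we prove that a continuous, integrable invariant kernel is uniformly universal if and only if its spherical transform has no zero on $\fa^*+\ii\rho$. Zeros on the real spectrum, and the rate of decay of the transform, play no role. The same condition characterizes stable recovery of probability measures, in the bounded-Lipschitz distance, from their mean embeddings in $L^1$. It also characterizes density of the translates of the kernel in $L^1$ weighted by a Poisson kernel. Thus Wiener's Tauberian theorem for $K$-invariant functions, which fails for the volume measure, holds in this weighted space without side conditions. The proof rests on an inversion formula for the horospherical transform whose kernel, after smoothing, is integrable. The criterion extends to all simply connected Riemannian symmetric spaces. As an application, uniformly universal kernels are shown to be dense among integrable positive-definite invariant kernels, on a space of non-compact type, exactly when the rank is one.
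\end{abstract}

\section{Introduction}
Approximation by the translates of one function is a problem which harmonic analysis and machine learning have in common. Its classical solution is Wiener's Tauberian theorem: the translates of $f\in L^1(\R^d)$ span a dense subspace exactly when the Fourier transform of $f$ has no zero~\cite{wiener}. In the theory of kernel methods, the corresponding notion is universality. A kernel $\cK$ on a locally compact space $X$ is $C_0$-universal when the functions $\cK(\cdot,y)$ span a dense subspace of $C_0(X)$~\cite{sfl}.

Said, Da Costa, Steinert and Mostajeran~\cite{sdsm}, continuing~\cite{ssm}, studied this notion for continuous, positive-definite invariant kernels on a Riemannian symmetric space $X=G/K$. For $X$ of compact type, they showed that universality means strict positivity of all spherical coefficients. For $X$ of non-compact type, they found that no spectral condition is needed: each non-zero integrable $C_0$ kernel is $C_0$-universal. The reason is that its spherical transform is holomorphic in a tube around the real spectrum $\fa^*$.

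It follows that $C_0$-universality cannot tell one such kernel from another. It is also a weak guarantee, since it applies only to targets which vanish at infinity and allows coefficients of any size. A decision function for data spread through a hyperbolic space need not vanish at infinity, and one would like the local cost of approximating it to stay fixed as the region occupied by the data grows.

Let $\BUC(X)$ be the space of bounded uniformly continuous functions on $X$, with the uniform norm. A kernel will be called \emph{uniformly universal} if, for each $F\in\BUC(X)$ and $\varepsilon>0$, there is $M<\infty$ with the following property. For every compact set $E\subset X$, there are finitely many points $x_j\in X$ and coefficients $c_j$ such that
\begin{equation}\label{eq:uu}
 \sup_{x\in E}\Big|F(x)-\sum_j c_j\,\cK(x,x_j)\Big|\le\varepsilon
 \qquad\text{and}\qquad
 \sup_{x\in X}\sum_{j\,:\,d(x,x_j)\le1}|c_j|\le M
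\end{equation}
The point is that $M$ is independent of $E$. On a compact space, this is ordinary universality. On $\R^d$, for an integrable translation-invariant kernel, Wiener's theorem shows that it holds when the Fourier transform has no zero. The purpose of this paper is to find the exact criterion on symmetric spaces.

Section~\ref{sec:nc} treats spaces of non-compact type, of any rank. A Euclidean factor is allowed, so that cones of positive-definite matrices are included. Write $f_\cK(x)=\cK(x,o)$, where $o$ is the base point, and let $\rho$ be the half-sum of positive roots. Theorem~\ref{th:main} states that a continuous, integrable invariant kernel is uniformly universal if and only if
\begin{equation}\label{eq:crit}
 \hat f_\cK(\lambda+\ii\rho)\neq0\qquad\text{for all }\lambda\in\fa^*
\end{equation}
So a spectral condition does reappear, but at the edge of the tube. On a hyperbolic space, a kernel may have infinitely many zeros in its spectrum and be uniformly universal. It may also have a strictly positive spectrum and be unable to approximate the constant function in the sense of (\ref{eq:uu}). The theorem further shows that (\ref{eq:crit}) is equivalent to a stability property of the kernel mean embedding: probability measures whose embeddings are close in $L^1$ are close in the bounded-Lipschitz distance, without any tightness or moment assumption.

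Section~\ref{sec:inv} contains the main step of the proof. The horospherical transform turns invariant operators on $X$ into Euclidean convolutions. This reduction goes back to Helgason~\cite{helgason73}, and was used in~\cite{cgk,gkw} to decide which convolution operators are surjective on $C^\infty(X)$, where growth is unrestricted. For the present problem the inverse transform must be controlled in $L^1$. The classical inversion formula averages over all horospheres through a point, and does not give this control. Theorem~\ref{th:inv} provides a formula which does. It is equivariant only under the solvable group $NA$, and recovers a smoothed function from its horospherical transform by means of an integrable kernel. The formula is built from a Harish-Chandra series whose coefficients are differential operators on $N$. Series of this kind were used by Goodman and Wallach to construct Whittaker vectors~\cite{gw}, and the functions on which the series acts here are entire vectors in the sense of Goodman~\cite{goodman}.

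Section~\ref{sec:general} adds a compact factor. The outcome, Theorem~\ref{th:general}, is a single criterion for continuous, integrable invariant kernels on all simply connected symmetric spaces. Section~\ref{sec:ex} applies it to heat, Mat\'ern, beta prime and compactly supported kernels. It also shows that, on spaces of non-compact type, failure of uniform universality can be removed by a small perturbation in rank one but can be stable in higher rank. Lastly, it determines when integral equations of the second kind are solvable in $L^q$, for $2<q\le\infty$.

Behind these results is a Tauberian theorem. Ehrenpreis and Mautner~\cite{em} discovered that Wiener's theorem is false in $L^1(X,\vol)$: a spherical transform with no zero in the closed tube can still decay too fast for the translates to be dense. In rank one, density is restored by a condition of slow decay~\cite{bbhw,ps}. The sufficient conditions given for higher rank in~\cite{sitaram,ns} require, in addition, an extension of the transform to a larger tube. Theorem~\ref{th:wiener} shows that these side conditions disappear when $\vol$ is multiplied by a Poisson kernel, a weight which equals $1$ in the Euclidean case. For a $K$-invariant function, density of translates is then equivalent to (\ref{eq:crit}), in every rank. Density in the unweighted space is a different property, and is not characterized here.

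\section{Non-compact symmetric spaces}\label{sec:nc}

\subsection{Statement of the main result}
In this section and the next, $X=G/K$ is the product of a symmetric space of non-compact type and a Euclidean space, either of which may be a point. Thus $G=G'\times\R^d$, where $G'$ is connected and semisimple with finite centre, and $K$ is a maximal compact subgroup of $G'$. Background may be found in~\cite{gga}.

Fix an Iwasawa decomposition $G=NAK$, with $\R^d$ counted as part of $A$. The Lie algebra $\fa$ of $A$ carries the scalar product given by the metric of $X$. Its dual extends to a bilinear form $(\cdot,\cdot)$ on $\fa^*_\C$. Let $\fa^*_+$ be the set of $\eta\in\fa^*$ with $(\eta,\alpha)>0$ for every positive root $\alpha$. This open cone contains $\rho$.

The group $S=NA$ acts simply transitively on $X$, and will be identified with $X$ through $s\mapsto s\cdot o$. Write $s=ne^H$, with $H=H(s)\in\fa$. Then $dn\,dH$ is a right Haar measure of $S$, and $\vol=e^{-2\rho(H)}dn\,dH$ is a left Haar measure. Each $\zeta\in\fa^*_\C$ defines a character of $S$,
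\[
 e_\zeta(s)=e^{(\zeta+\rho)(H(s))}
\]
The average of $e_{\ii\lambda}$ over $K$ is the spherical function $\varphi_\lambda$. In particular, the \emph{Poisson kernel} $e_\rho$ has average $1$. If $f$ is $K$-invariant, its spherical transform $\hat f(\lambda)=\int f\varphi_{-\lambda}\,d\vol$ therefore satisfies
\begin{equation}\label{eq:sph}
 \hat f(\ii\zeta)=\int_X f(x)\,e_\zeta(x)\,\vol(dx)
\end{equation}
whenever this integral converges absolutely. For integrable $f$, it does so when $\re\zeta=\rho$.

A kernel will mean any function $\cK:X\times X\to\C$. Neither symmetry nor positive-definiteness is needed. It is invariant if $\cK(gx,gy)=\cK(x,y)$ for $g\in G$, and integrable if $f_\cK\in L^1(X,\vol)$. Since $G$ is unimodular, the integral of $|\cK|$ in either variable then equals $\|f_\cK\|_1$. For $v\in L^\infty(X)$ and a finite complex measure $\mu$, put
\[
 \cK v(x)=\int_X\cK(x,y)\,v(y)\,\vol(dy)
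 \qquad\quad
 \cK_\mu(y)=\int_X\cK(x,y)\,\mu(dx)
\]
The first function belongs to $\BUC(X)$. The second, which is the mean embedding of $\mu$, belongs to $L^1(X,\vol)$. Write $\|\mu\|$ for the total variation, and $\|\mu\|_{BL}$ for the supremum of $|\int F\,d\mu|$ over all $1$-Lipschitz functions with $|F|\le1$.

\begin{theorem}\label{th:main}
For a continuous, integrable invariant kernel $\cK$ on $X$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cK$ is uniformly universal.
\item[(b)] The functions $\cK v$, with $v\in L^\infty(X)$, are dense in $\BUC(X)$.
\item[(c)] For each $\varepsilon>0$ there is $M<\infty$ such that $\|\mu\|_{BL}\le M\|\cK_\mu\|_1+\varepsilon\|\mu\|$ for all finite complex measures $\mu$.
\item[(d)] The functions $\cK(\cdot,y)$, with $y\in X$, span a dense subspace of $L^1(X,e_\rho\vol)$.
\item[(e)] $\hat f_\cK(\lambda+\ii\rho)\ne0$ for all $\lambda\in\fa^*$.
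\end{itemize}
\end{theorem}

The equivalence of (d) and (e) is the case $\eta=\rho$ of the following Tauberian theorem.

\begin{theorem}\label{th:wiener}
Let $\eta\in\fa^*_+$, and let $f\in L^1(X,e_\eta\vol)$ be $K$-invariant. The translates of $f$ by $G$ span a dense subspace of $L^1(X,e_\eta\vol)$ if and only if $\hat f(\lambda+\ii\eta)\ne0$ for all $\lambda\in\fa^*$.
\end{theorem}

\subsection{Alternative form of the problem}
Both theorems will be proved in a convolution algebra on $S$. For $\eta\in\fa^*_+$, let $\mathcal M_\eta$ be the space of complex Radon measures $m$ on $S$ with
\[
 \|m\|_\eta=\int_S e_\eta\,d|m|<\infty
\]
This is a Banach algebra, because $e_\eta$ is a character. A function $f$ is identified with the measure $f\,\vol$. Then $\mathcal L_\eta=L^1(X,e_\eta\vol)$ is a closed two-sided ideal of $\mathcal M_\eta$, on which left and right translations act continuously. If $f$ is $K$-invariant, its translates by $G$ are the functions $\delta_s*f$ with $s\in S$. Their closed span is therefore the closure of $\mathcal L_\eta*f$.

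A measure $m$ acts on functions by
\[
 T_mu(s)=\int_S u(st)\,m(dt)\qquad\text{so that}\qquad T_{m*m'}=T_mT_{m'}
\]
Right translation by $t$ multiplies the norm of $L^p(X,\vol)$ by $e^{2\rho(H(t))/p}$. Hence, for $1\le p<2$,
\begin{equation}\label{eq:young}
 \|T_mu\|_p\le\|m\|_{\rho_p}\|u\|_p\qquad\text{where }\rho_p=(2/p-1)\rho
\end{equation}
For $f=f_\cK$, one has $T_fu(y)=\int u(x)\cK(x,y)\vol(dx)$. The transpose $T_f'$ is thus the operator $v\mapsto\cK v$.

Let $\bar N$ be the nilpotent group opposite to $N$. Let $\kappa$ be the image of its Haar measure under the map $\bar n\mapsto\bar n\cdot o$, viewed as a measure on $S$. The operator $T_\kappa$ is the horospherical transform,
\[
 T_\kappa u(s)=\int_{\bar N}u(s\bar n\cdot o)\,d\bar n
\]
The following facts come from the Gindikin--Karpelevich formula (\cite{gga}, Chapter IV, Theorem 6.14 and Proposition 7.2). For $\re\zeta\in\fa^*_+$, the integral
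\begin{equation}\label{eq:c}
 \cc(\zeta)=\int_S e_\zeta\,d\kappa
\end{equation}
converges absolutely, is holomorphic and non-zero, and satisfies $|\cc(\zeta)|^{-1}\le C(1+|\zeta|)^{\dim N}$. It is Harish-Chandra's function, evaluated at $-\ii\zeta$. In particular, $\kappa\in\mathcal M_\eta$ for every $\eta\in\fa^*_+$.

The essential ingredient is the next proposition, which is proved in Section~\ref{sec:inv}.

\begin{proposition}\label{prop:dense}
For every $\eta\in\fa^*_+$, the left ideal $\mathcal L_\eta*\kappa$ is dense in $\mathcal L_\eta$.
\end{proposition}

Three more elementary facts are needed. The first is the projection-slice theorem, written in $\mathcal M_\eta$. The second is the usual construction of approximate eigenfunctions by cutting off a plane wave.

\begin{lemma}\label{lem:slice}
Let $f\in\mathcal L_\eta$ be $K$-invariant. There is $a_f\in L^1(A,e_\eta\,dH)$, viewed as a measure on $S$ carried by $A$, such that $\kappa*f=a_f*\kappa$. Moreover, $\int_A a_f\,e_\zeta\,dH=\hat f(\ii\zeta)$ when $\re\zeta=\eta$.
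\end{lemma}

\begin{lemma}\label{lem:quasi}
Let $1\le p<2$ and $\re\zeta=\rho_p$. There are functions $\theta_j\ge0$ on $S$, with $\int\theta_j\,dn\,dH=1$, such that the unit vectors $u_j=\theta_j^{1/p}e_\zeta$ of $L^p(X,\vol)$ satisfy
\[
 \|T_fu_j-\hat f(\ii\zeta)\,u_j\|_p\longrightarrow0
\]
for every $K$-invariant $f\in\mathcal L_{\rho_p}$.
\end{lemma}

\begin{lemma}\label{lem:sums}
Conditions (a) and (b) of Theorem~\ref{th:main} are equivalent.
\end{lemma}

\subsection{Proof of the main result}
The proposition and the three lemmas are taken for granted in this paragraph. Theorem~\ref{th:wiener} comes first.

Suppose $\hat f(\ii\zeta)=0$ with $\re\zeta=\eta$. Integration against the character $e_\zeta$ is a non-zero continuous functional on $\mathcal L_\eta$. By (\ref{eq:sph}), it vanishes on each $\delta_s*f$. So the translates do not span a dense subspace.

Suppose instead that $\hat f$ has no zero on $\fa^*+\ii\eta$. By Lemma~\ref{lem:slice}, the function $a_fe_\eta\in L^1(\fa)$ has a Fourier transform without zeros. Wiener's theorem shows that $a_f$ generates a dense ideal of $L^1(A,e_\eta\,dH)$. Hence there are $\beta_j$ in this algebra such that $\beta_j*a_f$ is within $1/j$ of a probability density on $A$ supported in $|H|\le1/j$. For any $m\in\mathcal L_\eta$, it follows that $m*\beta_j*a_f\to m$, and so
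\[
 (m*\beta_j*\kappa)*f=(m*\beta_j*a_f)*\kappa\longrightarrow m*\kappa
\]
The closure of $\mathcal L_\eta*f$ thus contains $\mathcal L_\eta*\kappa$. By Proposition~\ref{prop:dense}, it is all of $\mathcal L_\eta$. This proves Theorem~\ref{th:wiener}.

For Theorem~\ref{th:main}, it remains to show that (d) implies (b) and (c), and that each of these implies (e). Write $f=f_\cK$.

Assume (d), and fix $\varepsilon>0$. Let $g\ge0$ be a function supported in the ball $B(o,\varepsilon)$, with $\|g\|_\rho=1$. Choose $\chi\in\mathcal L_\rho$ with $\|g-\chi*f\|_\rho\le\varepsilon$. The transpose of $T_m$ on $L^\infty(X)$ is
\[
 T_m'F(s)=\int_S F(st^{-1})\,e_\rho(t)\,m(dt)
\]
and has norm at most $\|m\|_\rho$. Given $F\in\BUC(X)$, put $v=T_\chi'F$, so that $\cK v=T'_{\chi*f}F$. Since $d(st^{-1},s)=d(o,t)$, the function $T_g'F$ is an average of $F$ over balls of radius $\varepsilon$. Therefore
\begin{equation}\label{eq:approx}
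 \|F-\cK v\|_\infty\le\sup_{d(x,y)\le\varepsilon}|F(x)-F(y)|+\varepsilon\|F\|_\infty
 \qquad\quad \|v\|_\infty\le\|\chi\|_\rho\|F\|_\infty
\end{equation}
This gives (b). If $F$ is $1$-Lipschitz with $|F|\le1$, then (\ref{eq:approx}) and the identity $\int\cK v\,d\mu=\int v\,\cK_\mu\,d\vol$ yield
\[
 \Big|\int_X F\,d\mu\Big|\le\|\chi\|_\rho\|\cK_\mu\|_1+2\varepsilon\|\mu\|
\]
This gives (c).

Finally, assume $\hat f(\lambda+\ii\rho)=0$ for some $\lambda\in\fa^*$. Apply Lemma~\ref{lem:quasi} with $p=1$ and $\zeta=\rho-\ii\lambda$. The measures $\mu_j=u_j\vol$ satisfy $\|\mu_j\|=1$ and $\|\cK_{\mu_j}\|_1\to0$. The function $F=e^{\ii\lambda(H)}$ is bounded and Lipschitz, because $H:X\to\fa$ is $1$-Lipschitz, and $\int F\,d\mu_j=1$ for all $j$. So (c) fails. For each bounded $v$, one has $\int\cK v\,d\mu_j\to0$, and hence
\begin{equation}\label{eq:far}
 \|e^{\ii\lambda(H)}-\cK v\|_\infty\ge1
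\end{equation}
So (b) fails as well.

\subsubsection{Proof of Lemma~\ref{lem:slice}}
In the coordinates $x=\bar ne^H\cdot o$, the volume is $c_0\,e^{2\rho(H)}d\bar n\,dH$, for a constant $c_0>0$. Put
\[
 a_f(H)=c_0\int_{\bar N}f(\bar ne^H\cdot o)\,d\bar n
\]
By linearity, it is enough to treat $f\ge0$. Let $u\ge0$ be a Borel function. Since $f$ is $K$-invariant, $T_fu(g\cdot o)=\int u(gx)f(x)\vol(dx)$ for every $g\in G$. Tonelli's theorem gives
\begin{align*}
 \int_S u\,d(\kappa*f)&=\int_{\bar N}\int_X u(\bar nx)f(x)\,\vol(dx)\,d\bar n
 =\int_\fa a_f(H)\,e^{2\rho(H)}\int_{\bar N}u(\bar ne^H\cdot o)\,d\bar n\,dH\\
 &=\int_\fa a_f(H)\int_{\bar N}u(e^H\bar n\cdot o)\,d\bar n\,dH=\int_S u\,d(a_f*\kappa)
\end{align*}
Take $u=e_\eta$ and cancel $\cc(\eta)$ to obtain $\|a_f\|_\eta=\|f\|_\eta$. Integrating $e_\zeta$ against the two equal measures, and cancelling $\cc(\zeta)$, gives the last assertion.

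\subsubsection{Proof of Lemma~\ref{lem:quasi}}
The group $S$ is solvable, hence amenable. By Reiter's property~\cite{rs}, there are probability densities $\theta_j$ for the right Haar measure such that
\[
 \epsilon_j(t)=\int_S|\theta_j(st)-\theta_j(s)|\,dn\,dH\longrightarrow0\qquad\text{for each }t\in S
\]
Since $|e_\zeta|^p\vol=dn\,dH$, each $u_j$ is a unit vector. By (\ref{eq:sph}),
\[
 T_fu_j(s)-\hat f(\ii\zeta)u_j(s)=e_\zeta(s)\int_S\big(\theta_j^{1/p}(st)-\theta_j^{1/p}(s)\big)\,e_\zeta(t)f(t)\,\vol(dt)
\]
Use Minkowski's inequality, and $|a^{1/p}-b^{1/p}|^p\le|a-b|$ for $a,b\ge0$. The $L^p$ norm of the right-hand side is at most $\int\epsilon_j^{1/p}e_{\rho_p}|f|\,d\vol$. This tends to zero by dominated convergence.

\subsubsection{Proof of Lemma~\ref{lem:sums}}
Assume (b), and choose $v$ with $\|F-\cK v\|_\infty\le\varepsilon/2$. Given a compact set $E$, restrict the integral defining $\cK v$ to a ball so large that the error on $E$ is at most $\varepsilon/4$. Partition this ball into finitely many Borel sets $E_j$ of diameter at most $1$, pick $x_j\in E_j$, and put $c_j=\int_{E_j}v\,d\vol$. By continuity of $\cK$, a sufficiently fine partition gives (\ref{eq:uu}), with $M=\|v\|_\infty\vol(B(o,2))$.

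Assume (a), and fix $F$ and $\varepsilon$. Let $A_\delta$ denote averaging over balls of radius $\delta\le1$, with $\delta$ so small that $\|F-A_\delta F\|_\infty\le\varepsilon$. Let $\nu_r=\sum c_j\delta_{x_j}$ satisfy (\ref{eq:uu}) on the closed ball of radius $r$ about $o$. The functions $v_r=A_\delta\nu_r$ are bounded by $M/\vol(B(o,\delta))$. Invariant integral operators on a symmetric space commute, so $\cK v_r=A_\delta\sum c_j\cK(\cdot,x_j)$. Thus $|F-\cK v_r|\le2\varepsilon$ on $B(o,r-1)$. Any weak-$*$ cluster point $v$ of the $v_r$, as $r\to\infty$, satisfies $\|F-\cK v\|_\infty\le2\varepsilon$.

\section{Inverting the horospherical transform}\label{sec:inv}

\subsection{Statement of the main result}
The aim is to solve $m*\kappa=g$ with $m\in\mathcal L_\eta$, for a family of measures $g$ which contains an approximate identity. If $N$ is trivial, then $\kappa$ is a point mass at the identity and there is nothing to prove. So let $D=\dim N\ge1$, and let $l=\dim\fa$.

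The metric of $X$ is a left-invariant metric on $S$. Choose an orthonormal basis $Y_1,\dots,Y_D$ of the Lie algebra $\fn$ of $N$, with $Y_i$ in the root space of a positive root $\alpha_i$. Regard the $Y_i$ as left-invariant vector fields on $N$. The Laplace--Beltrami operator $\Delta$ is then given by
\begin{equation}\label{eq:lap}
 \Delta+(\rho,\rho)=e^{\rho(H)}\,L\,e^{-\rho(H)}
 \qquad\quad
 L=\Delta_\fa+\sum_{i=1}^De^{2\alpha_i(H)}Y_i^2
\end{equation}
where $\Delta_\fa$ is the Laplacian in the variable $H$.

For a word $I=(i_1,\dots,i_k)$ in the letters $1,\dots,D$, put $\nu_j=2(\alpha_{i_1}+\dots+\alpha_{i_j})$ and
\begin{equation}\label{eq:words}
 Y_I=Y_{i_1}^2\cdots Y_{i_k}^2\qquad\quad\nu_I=\nu_k\qquad\quad
 b_I(\xi)=(-1)^k\prod_{j=1}^k(\nu_j,\nu_j+2\xi)^{-1}
\end{equation}
The empty word has $Y_I=1$, $\nu_I=0$ and $b_I=1$. Given $h\in C_c^\infty(\fa)$, let $\tilde h(\xi)=\int h(H)e^{\xi(H)}dH$, and define
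\begin{equation}\label{eq:hI}
 h_I(H)=(2\pi)^{-l}\int_{\re\xi=\eta}\frac{b_I(\xi)}{\cc(\xi)}\,\tilde h(\xi+\nu_I)\,e^{-\xi(H)}\,d(\im\xi)
\end{equation}
It will be seen that this does not depend on the choice of $\eta\in\fa^*_+$.

Let $\phi$ be an entire function on the complexification $N_\C$ of $N$. Give $N_\C$ the left-invariant Hermitian metric for which the $Y_i$ are orthonormal. Let $B_R$ be the closed ball of radius $R$ about the identity, which is compact, and put
\[
 \phi_R(n)=\max_{z\in B_R}|\phi(nz)|
\]
Call $\phi$ \emph{admissible} if $\phi_R\in L^1(N)$ for every $R$. The kernel of the inversion formula is the following sum over all words,
\begin{equation}\label{eq:psi}
 \psi(ne^H)=\sum_I(Y_I\phi)(n)\,h_I(H)
\end{equation}

\begin{theorem}\label{th:inv}
Let $\phi$ be admissible and $h\in C_c^\infty(\fa)$. Consider the measures
\[
 g=\phi(n)h(H)\,e^{-\rho(H)}dn\,dH\qquad\quad m=\psi(ne^H)\,e^{-\rho(H)}dn\,dH
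\]
Then $m\in\mathcal L_\eta$ for every $\eta\in\fa^*_+$, and $m*\kappa=g$. In particular, for $1\le p<2$ and $u\in L^p(X,\vol)$,
\[
 \|T_gu\|_p\le\|m\|_{\rho_p}\|T_\kappa u\|_p
\]
\end{theorem}

The identity $m*\kappa=g$ will first be proved for polynomial $\phi$. Polynomials refer to the coordinates $n=\exp(\sum x_iY_i)$. Let $Q$ be the set of non-negative integer combinations of simple roots, and let $\hgt\nu$ be the sum of the coefficients of $\nu\in Q$. The coordinate $x_i$ is given degree $\hgt\alpha_i$. This grading comes from automorphisms of $N$. Consequently, $Y_i$ lowers degrees by $\hgt\alpha_i$, and each polynomial $q$ has a finite expansion
\begin{equation}\label{eq:expand}
 q(nn')=q(n)+\sum_{\gamma\ne0}q_\gamma(n)\,x^\gamma(n')
 \qquad\quad\deg q_\gamma+\deg x^\gamma\le\deg q
\end{equation}

Write $\langle U,V\rangle=\int UV\,dn\,dH$, and put $\cR=e^{-\rho(H)}T_\kappa\,e^{\rho(H)}$. The function $ne^H\mapsto q(n)e^{-\xi(H)}$ is abbreviated to $qe^{-\xi}$. The proof uses three lemmas.

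\begin{lemma}\label{lem:series}
Let $h$ be supported in $|H|\le r$, and let $\eta\in\fa^*_+$. There are $C,R,\delta>0$ such that, for every entire $\phi$, the series (\ref{eq:psi}) converges absolutely and
\[
 |\psi(ne^H)|\le C\,\phi_R(n)\,e^{-\eta(H)-\delta|H|}
\]
Moreover, $\psi$ vanishes where $\rho(H)>r|\rho|$.
\end{lemma}

\begin{lemma}\label{lem:horo}
For $\bar n\in\bar N$, let $t\in S$ be the point $\bar n\cdot o$, and write $t^{-1}=n'e^{-H(t)}$. There are $C,b>0$, independent of $\bar n$, such that
\[
 1+|\log\bar n|+|\log n'|\le C\,e^{-b\rho(H(t))}
\]
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $\phi$ be a polynomial. If $\tau$ is large enough, then for $\re\zeta=\tau\rho$ and $U\in C_c^\infty(S)$,
\begin{equation}\label{eq:poly}
 \sum_{I\,:\,Y_I\phi\ne0}\frac{b_I(\zeta-\nu_I)}{\cc(\zeta-\nu_I)}\,\big\langle\cR U,(Y_I\phi)\,e^{\nu_I-\zeta}\big\rangle=\big\langle U,\phi\,e^{-\zeta}\big\rangle
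\end{equation}
The sum is finite, the integrals converge absolutely, and $\tau\rho-\nu_I\in\fa^*_+$ in each term.
\end{lemma}

\subsection{Proof of the main result}
Assume the three lemmas. By Lemma~\ref{lem:series}, $\|m\|_\eta=\int|\psi|\,e^{\eta(H)}dn\,dH$ is finite when $\phi$ is admissible. The identity $m*\kappa=g$ means that
\begin{equation}\label{eq:weak}
 \langle\cR U,\psi\rangle=\langle U,\phi h\rangle\qquad\text{for all }U\in C_c^\infty(S)
\end{equation}
This will be proved for every entire $\phi$.

If $\phi$ is a polynomial, multiply (\ref{eq:poly}) by $(2\pi)^{-l}\tilde h(\zeta)$ and integrate over $\im\zeta$. Fubini's theorem applies, because $\tilde h$ decreases rapidly and $b_I/\cc$ grows at most polynomially. The right-hand side becomes $\langle U,\phi h\rangle$, by Fourier inversion. The left-hand side becomes $\langle\cR U,\psi\rangle$, by (\ref{eq:hI}) with $\eta=\tau\rho-\nu_I$.

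To pass to a general $\phi$, observe that the left-hand side of (\ref{eq:weak}) is an integral over a compact set which does not depend on $\phi$. Indeed, only points $s$ with $\rho(H(s))\le r|\rho|$ and $\cR U(s)\neq0$ contribute. For such $s$, there is $t=\bar n\cdot o$ with $st\in\operatorname{supp}U$. Then $\rho(H(t))=\rho(H(st))-\rho(H(s))$ is bounded below. By Lemma~\ref{lem:horo}, $t$ lies in a fixed compact set, and so does $s$.

The Taylor polynomials of $\phi$ converge to $\phi$ uniformly on compact subsets of $N_\C$. By Lemma~\ref{lem:series}, the corresponding functions (\ref{eq:psi}) converge to $\psi$ uniformly on compact subsets of $S$. Since $\cR U$ is continuous, (\ref{eq:weak}) passes to the limit. The last assertion of the theorem follows from (\ref{eq:young}).

\subsubsection{Proof of Lemma~\ref{lem:series}}
Let $I$ have length $k$. Pairing $\nu_j$ with $\rho$ shows that $|\nu_j|\ge c_1j$, for a constant $c_1>0$. For $\re\xi\in\fa^*_+$, it follows that
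\[
 \re\,(\nu_j,\nu_j+2\xi)\ge c_1^2j^2\qquad\text{and so}\qquad|b_I(\xi)|\le c_1^{-2k}(k!)^{-2}
\]
Integration by parts gives $|\tilde h(\xi)|\le C_j\,e^{r|\re\xi|}(1+|\im\xi|)^{-j}$ for every $j$. Combine these estimates with $|\nu_I|\le Ck$ and with the bound on $1/\cc$ stated after (\ref{eq:c}). Cauchy's theorem shows that (\ref{eq:hI}) is independent of the contour. For every $\eta'\in\fa^*_+$, one obtains
\[
 |h_I(H)|\le C^{k+1}(k!)^{-2}(1+|\eta'|)^D\,e^{r|\eta'|-\eta'(H)}
\]
where $C$ does not depend on $I$, $\eta'$ or $H$. Taking $\eta'=\tau\rho$ with $\tau\to\infty$ shows that $h_I(H)=0$ when $\rho(H)>r|\rho|$. Next, let the closed ball of radius $\delta$ about $\eta$ lie in $\fa^*_+$. Choosing $\eta'$ in this ball so as to maximize $\eta'(H)$ gives
\begin{equation}\label{eq:hbound}
 |h_I(H)|\le C_1^{k+1}(k!)^{-2}\,e^{-\eta(H)-\delta|H|}
\end{equation}

For $k\ge1$, the number $Y_I\phi(n)$ is the mixed derivative $\partial_{z_1}\cdots\partial_{z_{2k}}$, at $z=0$, of
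\[
 \phi\big(n\exp(z_1Y_{i_1})\exp(z_2Y_{i_1})\cdots\exp(z_{2k-1}Y_{i_k})\exp(z_{2k}Y_{i_k})\big)
\]
If all $|z_j|\le R/(2k)$, the product of exponentials lies in $B_R$. By Cauchy's inequality and $k^k\le e^kk!$,
\begin{equation}\label{eq:ybound}
 |Y_I\phi(n)|\le(2k/R)^{2k}\phi_R(n)\le(2e/R)^{2k}(k!)^2\,\phi_R(n)
\end{equation}
The factorials in (\ref{eq:hbound}) and (\ref{eq:ybound}) cancel, and there are $D^k$ words of length $k$. The lemma follows on choosing $R$ with $DC_1(2e/R)^2\le1/2$.

\subsubsection{Proof of Lemma~\ref{lem:horo}}
The estimate for $\bar n$ is a classical one of Harish-Chandra, and a short argument is recalled. Give the Lie algebra $\mathfrak g$ of $G$ a $K$-invariant scalar product for which the root space decomposition is orthogonal. Let $\omega\in\bigwedge^D\mathfrak g$ be a unit vector spanning $\bigwedge^D\fn$. Since $\bar n\in tK$,
\[
 \|\Ad(\bar n^{-1})\,\omega\|^2=\|\Ad(t^{-1})\,\omega\|^2=e^{-4\rho(H(t))}
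\]
The left-hand side is a strictly positive polynomial in $\log\bar n$. It tends to infinity with $\bar n$, because the stabilizer of $\omega$ in $\bar N$ is trivial and orbits of connected unipotent groups are closed (\cite{cg}, Theorem 3.1.4). By the Tarski--Seidenberg theorem, a polynomial which tends to infinity grows at least like a positive power of the norm (\cite{hormander}, Appendix A.2). This bounds $1+|\log\bar n|$.

The operators $\Ad(t^{\pm1})$ have the same norms as $\Ad(\bar n^{\pm1})$, and $\Ad(e^{H(t)})$ is the block-diagonal part of $\Ad(t)$. Therefore $\Ad(n')=\Ad(t^{-1})\Ad(e^{H(t)})$ is bounded by a polynomial in $|\log\bar n|$. The same holds for $\log n'$, since $\operatorname{ad}(\log n')$ is a fixed polynomial in the unipotent operator $\Ad(n')$, and $\operatorname{ad}$ is injective on $\fn$. Increasing $b$ finishes the proof.

\subsubsection{Proof of Lemma~\ref{lem:poly}}
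Let $\mathcal E$ be the finite-dimensional space spanned by the functions
\[
 qe^{\nu-\zeta}\qquad\text{with }\nu\in Q\text{ and }\deg q+\hgt\nu\le\deg\phi
\]
It is preserved by $\Delta_\fa$ and $L$. With $b$ as in Lemma~\ref{lem:horo}, take $\tau$ so large that $(\tau-b\deg\phi)\rho-\nu\in\fa^*_+$ for all $\nu$ which occur. Call an operator on $\mathcal E$ \emph{unitriangular} if it sends each $qe^{-\xi}\in\mathcal E$ to itself plus terms of the form $q'e^{\sigma-\xi}$, with $\sigma\in Q\setminus\{0\}$. Two such operators will be constructed, and shown to be inverse to each other.

The first is
\[
 \Psi(qe^{-\xi})=\sum_{I\,:\,Y_Iq\ne0}b_I(\xi-\nu_I)\,(Y_Iq)\,e^{\nu_I-\xi}
\]
Suppose $I$ is the word $J$ followed by the letter $i$, and put $\xi'=\xi-\nu_I$. By (\ref{eq:words}), $Y_I=Y_JY_i^2$ and $\big((\xi',\xi')-(\xi,\xi)\big)b_I(\xi')=b_J(\xi')$. Summing over $J$ and $i$ gives
\begin{equation}\label{eq:int1}
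 \Delta_\fa\Psi=\Psi L
\end{equation}

The second comes from the transpose of $\cR$. Since $dn\,dH$ is a right Haar measure, this is
\[
 \cR'V(s)=\int_S V(st^{-1})\,e^{\rho(H(t))}\,\kappa(dt)
\]
In the notation of Lemma~\ref{lem:horo},
\[
 \cR'(qe^{-\xi})(ne^H)=e^{-\xi(H)}\int_S q\big(n\,e^Hn'e^{-H}\big)\,e_\xi(t)\,\kappa(dt)
\]
Expand $q$ by (\ref{eq:expand}), and note that $x^\gamma(e^Hn'e^{-H})=e^{\sigma(H)}x^\gamma(n')$ with $\sigma=\sum\gamma_i\alpha_i$. Each resulting integral converges absolutely, by Lemma~\ref{lem:horo}, the choice of $\tau$, and the convergence of (\ref{eq:c}). Fubini's theorem then shows that $\langle\cR U,V\rangle$ converges absolutely and equals $\langle U,\cR'V\rangle$, for $V\in\mathcal E$. The first term of the expansion is $\cc(\xi)\,qe^{-\xi}$. Thus
\[
 \Phi(qe^{-\xi})=\cc(\xi)^{-1}\,\cR'(qe^{-\xi})
\]
defines a unitriangular operator on $\mathcal E$.

To relate $\Phi$ to $L$, put $u=e^{\rho(H)}U$ and write
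\[
 \cR U(ne^H)=e^{\rho(H)}\int_{\bar N}u(n\bar ne^H\cdot o)\,d\bar n
\]
For fixed $n$, this is smooth and compactly supported in $H$. In the coordinates $\bar ne^H$, formula (\ref{eq:lap}) holds with the signs of $\rho$ and the $\alpha_i$ reversed. Apply it to $x\mapsto u(nx)$. The derivatives along $\bar N$ integrate to zero, which leaves $\cR LU=\Delta_\fa\cR U$. For $V\in\mathcal E$, integration by parts in $H$ now gives
\[
 \langle U,L\cR'V\rangle=\langle\cR LU,V\rangle=\langle\cR U,\Delta_\fa V\rangle=\langle U,\cR'\Delta_\fa V\rangle
\]
Since $U$ is arbitrary,
\begin{equation}\label{eq:int2}
 L\Phi=\Phi\Delta_\fa
\end{equation}

By (\ref{eq:int1}) and (\ref{eq:int2}), the unitriangular operator $\Psi\Phi$ commutes with $\Delta_\fa$. If $qe^{-\xi}$ and $q'e^{\sigma-\xi}$ lie in $\mathcal E$, with $\sigma\in Q\setminus\{0\}$, their eigenvalues under $\Delta_\fa$ differ by $(\sigma,\sigma+2(\xi-\sigma))$. This number has strictly positive real part. Hence $\Psi\Phi$ is the identity. As $\mathcal E$ has finite dimension, $\Phi\Psi$ is the identity too. Pairing $\Phi\Psi(\phi e^{-\zeta})=\phi e^{-\zeta}$ with $U$ gives (\ref{eq:poly}).

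\subsubsection{Proof of Proposition~\ref{prop:dense}}
Let $a$ be a common multiple of the degrees of the coordinates, and put $\Pi=\sum_ix_i^{2a/\deg x_i}$. On $N$, a monomial of degree $j$ is bounded in modulus by $\Pi^{j/(2a)}$. By (\ref{eq:expand}), $\Pi(nz)-\Pi(n)$ is a polynomial in $n$ of degree less than $2a$, whose coefficients are bounded for $z\in B_R$. Therefore
\[
 \re\Pi(nz)\ge\tfrac12\Pi(n)-C_R\qquad\text{for }n\in N,\ z\in B_R
\]
So $e^{-j\Pi}$ is admissible for each $j\ge1$.

Choose smooth functions $h_j\ge0$, supported in $|H|\le1/j$, such that $g_j=e^{-j\Pi(n)}h_j(H)e^{-\rho(H)}dn\,dH$ is a probability measure. The $g_j$ converge weakly to the point mass at the identity, and are carried by a fixed set on which $e_\eta$ is bounded. Hence $\chi*g_j\to\chi$ for every $\chi\in\mathcal L_\eta$. By Theorem~\ref{th:inv}, each $\chi*g_j$ belongs to $\mathcal L_\eta*\kappa$.

\section{General symmetric spaces}\label{sec:general}
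A simply connected Riemannian symmetric space splits as $X=X_c\times X_0$, where $X_c=G_c/K_c$ is of compact type and $X_0=G/K$ is as in Section~\ref{sec:nc}. Invariance now refers to $G_c\times G$. Let $(\varphi_\pi\,;\pi\in\Lambda)$ be the spherical functions of $X_c$. For a continuous, integrable invariant kernel $\cK$, the function
\[
 f_\pi(x)=\int_{X_c}f_\cK(y,x)\,\overline{\varphi_\pi(y)}\,\vol(dy)
\]
defines a continuous, integrable invariant kernel $\cK_\pi$ on $X_0$. The spherical transform of $f_\cK$ is $\hat f_\cK(\pi,\lambda)=\hat f_\pi(\lambda)$.

\begin{theorem}\label{th:general}
A continuous, integrable invariant kernel $\cK$ on a simply connected Riemannian symmetric space is uniformly universal if and only if $\hat f_\cK(\pi,\lambda+\ii\rho)\ne0$ for all $\pi\in\Lambda$ and $\lambda\in\fa^*$.
\end{theorem}

When $X_0$ is a point and $\cK$ is positive-definite, this is the criterion of~\cite{sdsm} for the compact type.

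The proof of Lemma~\ref{lem:sums} applies to $X$ without change. By Theorem~\ref{th:main}, it is therefore enough to show that $\cK$ satisfies (b) exactly when every $\cK_\pi$ does. Let $E_\pi$ be the span of the translates of $\varphi_\pi$. These spaces are irreducible and pairwise inequivalent, and their sum is dense in $C(X_c)$~\cite{gga}. Schur's lemma gives
\[
 \cK(w\otimes v)=w\otimes\cK_\pi v\qquad\text{for }w\in E_\pi,\ v\in L^\infty(X_0)
\]
Finite sums of functions $w\otimes F$, with $w$ in some $E_\pi$ and $F\in\BUC(X_0)$, are dense in $\BUC(X)=C(X_c,\BUC(X_0))$. So $\cK$ satisfies (b) if every $\cK_\pi$ does.

For the converse, let $P_\pi$ denote integration against $\overline{\varphi_\pi}$ in the compact variable. It maps $\BUC(X)$ continuously onto $\BUC(X_0)$, and Schur's lemma gives $P_\pi\cK=\cK_\pi P_\pi$ on $L^\infty(X)$. So (b) for $\cK$ implies (b) for $\cK_\pi$.

\section{Examples and applications}\label{sec:ex}
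Except in the example of symmetric cones, $X$ is now of non-compact type. Some kernels will be specified by their transforms. This is justified by the theorem of Trombi and Varadarajan~\cite{tv}. Consider the tube over the convex hull of the Weyl orbit of $\rho$. A Weyl-invariant function which is holomorphic inside this tube, and rapidly decreasing there together with all its derivatives, is the transform of a smooth integrable function. If it is non-negative on $\fa^*$, the spherical inversion formula shows that the kernel is positive-definite.

\subsection{Heat, Mat\'ern and beta prime kernels}
The eigenvalue of $-\Delta$ on $\varphi_\lambda$ is $Z(\lambda)=(\lambda,\lambda)+(\rho,\rho)$. For real $\lambda$,
\begin{equation}\label{eq:Z}
 Z(\lambda+\ii\rho)=|\lambda|^2+2\ii(\lambda,\rho)
\end{equation}
The heat kernel $\Theta_t$ has transform $e^{-tZ}$. The Mat\'ern kernels have transforms $(b+Z)^{-s}$, with $b>0$ and $s>\frac12\dim X$. All of these are uniformly universal.

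Now let $X$ be an irreducible symmetric cone, and consider the beta prime kernel $[\det x\det y/\det(x+y)^2]^\alpha$ of~\cite{sdsm}, with $\alpha$ large enough for integrability. The integral (\ref{eq:sph}) is then a beta integral of the cone, and equals a non-zero constant times a product of gamma functions (\cite{fk}, Chapter VII). It has no zeros, so this kernel is uniformly universal too.

In contrast, the kernel $-\Delta\Theta_t$ has transform $Ze^{-tZ}$, which is strictly positive on $\fa^*$ but vanishes at $\ii\rho$. It is $C_0$-universal by~\cite{sdsm}. Yet, by (\ref{eq:far}), the constant function $1$ is at distance at least $1$ from every $\cK v$ with $v$ bounded.

\subsection{Spaces of rank one}
Identify $\fa^*$ isometrically with $\R$, so that $\rho>0$.

\subsubsection{Intersections of balls}
The kernel $\cK(x,y)=\vol(B(x,r)\cap B(y,r))$ is positive-definite, and its transform is the square of $\int_B\varphi_\lambda\,d\vol$, where $B=B(o,r)$. By Green's formula, this integral vanishes exactly when $\varphi_\lambda$ is a non-constant Neumann eigenfunction of $B$. This happens for infinitely many real $\lambda$, and it forces $Z(\lambda)$ to be real and strictly positive. By (\ref{eq:Z}), it never happens on $\R+\ii\rho$. So $\cK$ is uniformly universal for every $r>0$. The same kernel on $\R^d$ is never uniformly universal, because Bessel functions have real zeros.

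\subsubsection{Rapidly decreasing transforms}
Put $E(\lambda)=\exp(-\cosh(\pi\lambda/2\rho))$ and $\hat f=Ee^{-Z}$. The function $E$ is bounded in the strip $|\im\lambda|\le\rho$, and has modulus one on its boundary. By the maximum principle, $|\hat g|\le\|g\|_1|E|$ for every $K$-invariant $g$ in the closed span of the translates of $f$ in $L^1(X,\vol)$. That span therefore misses the heat kernel, which is the obstruction found in~\cite{em}. Nevertheless, $f$ satisfies (\ref{eq:crit}), and its kernel has all five properties of Theorem~\ref{th:main}.

\subsection{Spaces of higher rank}
Real zeros remain compatible with uniform universality in every rank. An example is the transform $e^{-Z(\lambda)}\prod_{\alpha>0}((\lambda,\alpha)^2-1)^2$, since $(\lambda+\ii\rho,\alpha)$ is never real. However, (\ref{eq:Z}) traces a parabola in rank one, and fills the region which it bounds in higher rank. This has the following consequence.

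\begin{proposition}\label{prop:generic}
Let $X$ be of non-compact type. Equip the cone of continuous, integrable, positive-definite invariant kernels with the distance $\|f_\cK-f_{\cK'}\|_1$. The uniformly universal kernels are dense in this cone if and only if $X$ has rank one.
\end{proposition}

Suppose the rank is one, and let $f$ belong to the cone. Then $f$ is real and $\hat f\ge0$ on $\R$ (\cite{sdsm}, Proposition 4.1). Choose a real, continuous, compactly supported $K$-invariant $g$ with $\|f-g\|_1\le\varepsilon$, and $t>0$ with $\|\Theta_t*f-f\|_1\le\varepsilon$. For $\varepsilon<s<2\varepsilon$, the function $\Theta_t*g+s\Theta_t$ is within $4\varepsilon$ of $f$. Its transform $(\hat g+s)e^{-tZ}$ is positive on $\R$, so it belongs to the cone.

The entire function $\hat g$ takes at most countably many real values on $\R+\ii\rho$. Otherwise its imaginary part would vanish on this whole line, by analyticity. Reflection in $\R$ and in $\R+\ii\rho$ would then make $\hat g$ periodic and bounded, hence constant. Thus (\ref{eq:crit}) holds for all but countably many $s$.

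Suppose the rank is at least two, and take $\hat f=(Z-1)^2e^{-Z}$. The map (\ref{eq:Z}) is a submersion at any unit vector orthogonal to $\rho$, where it takes the value $1$. So it sends some small two-dimensional disc diffeomorphically onto a disc centred at $1$. Along the boundary of the first disc, $\hat f(\lambda+\ii\rho)$ has winding number $\pm2$. A small perturbation of $f$ in $L^1$ changes the transform uniformly little, and preserves this number. Hence every nearby kernel violates (\ref{eq:crit}).

\subsection{Integral equations}
The spectrum of the Laplacian on $L^p(X)$ is the image of a whole tube~\cite{taylor}. The next proposition shows that solvability of invariant integral equations is governed by the edge of the tube alone. For elliptic differential operators on asymptotically hyperbolic manifolds, a comparable phenomenon is part of Mazzeo's semi-Fredholm theory~\cite{mazzeo}.

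\begin{proposition}\label{prop:eq}
Let $\cK$ be a continuous, integrable invariant kernel, let $z\in\C\setminus\{0\}$, and let $2<q\le\infty$. The equation $\cK v-zv=F$ has a solution $v\in L^q(X,\vol)$ for every $F\in L^q(X,\vol)$ if and only if
\[
 \hat f_\cK\big(\lambda+\ii(1-2/q)\rho\big)\ne z\qquad\text{for all }\lambda\in\fa^*
\]
\end{proposition}

Let $p$ be conjugate to $q$, so that $\rho_p=(1-2/q)\rho$, and put $f=f_\cK$. Since $e_{\rho_p}=e_\rho^{1/p}$ has $K$-average at most $1$, one has $f\in\mathcal L_{\rho_p}$. By duality, the equation is always solvable exactly when $T_f-z$ is bounded below on $L^p$. Lemma~\ref{lem:quasi} shows that the stated condition is necessary.

If it holds, apply Theorem~\ref{th:wiener} to the $K$-invariant function $f_1=\Theta_1*f-z\Theta_1$, whose transform is $e^{-Z}(\hat f-z)$. This gives $\chi\in\mathcal L_{\rho_p}$ with $\|\chi*f_1-f\|_{\rho_p}<|z|$. If $\delta$ is the unit of $\mathcal M_{\rho_p}$, then
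\[
 (\chi*\Theta_1-\delta)*(f-z\delta)=z\delta+(\chi*f_1-f)
\]
is invertible. So $f-z\delta$ has a left inverse, and (\ref{eq:young}) shows that $T_f-z$ is bounded below.

As an illustration, take the heat kernel at time $t$ and the equation of kernel ridge regression, $\cK v+\gamma v=F$ with $\gamma>0$. It is always solvable in $L^2$. For bounded data, put
\[
 \gamma_j=\exp\!\big(-\pi^2(2j+1)^2/(4t|\rho|^2)\big)\qquad j=0,1,2,\dots
\]
By (\ref{eq:Z}) and Proposition~\ref{prop:eq}, in rank one every bounded $F$ admits a bounded solution exactly when $\gamma$ is none of the $\gamma_j$. In higher rank, this is so exactly when $\gamma>\gamma_0$.

\end{document}
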